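# At Most One Extra Link per Event: Task Automaton Decomposabilization for Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global task can be distributed over a team when its automaton is bisimilar to the composition of its projections onto the agents' event sets. When it is not, events must be shared, and each event sent to an agent costs one communication link. Karimadini and Lin gave a procedure for adding links, with no general bound on its excess cost and with a conditional optimality claim that we show to be false. For every deterministic task with states $Q$ and events $E$, and any $n$ local event sets $E_i$, we give an algorithm that exceeds the minimum by at most $\Delta=|E|-\max_i|E_i|$ links. It runs in time $O(n2^{|E|}|Q|^2|E|)$ plus a polynomial. Both bounds are tight under standard hypotheses. Error $\Delta-1$ is impossible in time $f(|E|)\cdot\mathrm{poly}$ for every computable $f$ unless FPT = W[1], and the base 2 cannot be lowered under the Strong Exponential Time Hypothesis. If the first stage of the algorithm already gives a decomposition whose local automata are bisimilar to deterministic ones, the algorithm stops in polynomial time. Its result is then optimal for two agents, and within a factor $(1+o(1))\ln|E|$ of optimal for any number of agents. The exact problem is PSPACE-complete.

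## I. INTRODUCTION

Cooperative control seeks local rules under which a team of agents meets a global specification. In the top-down approach the specification is an automaton. Each agent is assigned the projection of this automaton onto the events it knows, and a controller is designed for each projection. The approach relies on the task being *decomposable*, meaning that the parallel composition of the projections is bisimilar to the task.

Karimadini and Lin studied three questions about this scheme: when a task is decomposable [2], when it stays decomposable after event failures [3], and how an undecomposable task can be repaired by sharing events [1], [4]. Their main result on the third question is [1, Theorem 1]. It asserts that a greedy procedure followed by a further sharing rule makes every deterministic task decomposable, and that the number of links is minimum if the greedy stage alone succeeds. The first assertion does not compare the cost with the optimum. The second is false, as Example 1 below shows. The other method offered in [1] falls back on exhaustive search, and there can be $2^{(n-1)|E|}$ ways to add links.

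Related questions have been studied for other notions of decomposition. Quotients of a global automaton, with conditions saying that some component rejects each forbidden event, are used in [5], [6] for synthesis up to isomorphism. For conditional decomposability of languages, Komenda, Masopust and van Schuppen extend the shared event set in polynomial time [7], and prove that finding a smallest extension is NP-hard [8]. Komenda and Masopust refine this extension procedure and prove that separability of a regular language is PSPACE-complete [9]. Rohloff, Khuller and Kortsarz give hardness of approximation results for sensor selection [10]. Klukas and Neary obtain decompositions by distinguishing the occurrences of each event, which changes the event set [11]. We know of no earlier approximation guarantee for the link problem of [1].

This paper gives such a guarantee and shows that it is tight. We split decomposability into two requirements. The first is that no agent can refuse a legal event. Adding links can destroy this property, but it concerns each agent separately. The second is that some agent refuses each illegal event. This couples the agents, but at most $\Delta$ links always secure it. As a result, $n$ independent one-agent problems determine the optimum to within $\Delta$, and the composition of the $n$ local tasks is never formed (Theorem 1). We also replace the greedy stage of [1] by one with a proven ratio. Theorems 2 and 3 show, under standard complexity hypotheses, that the additive error, the base of the exponential and the leading term of this ratio cannot be improved.

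Section II gives the definitions and states the problem. Section III presents the examples, the algorithm and the lower bounds, and Section IV concludes. The lemmas and lower bounds are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Definitions and notations

A *task* is a finite deterministic automaton $A=(Q,q_0,E,\delta)$ with a partial transition map and with all states reachable. We write $\delta(q,s)!$ when the string $s$ can be executed from $q$. A state *enables* $e$ if an $e$-transition leaves it. Let $L=\{s:\delta(q_0,s)!\}$, and put $q_s=\delta(q_0,s)$ for $s\in L$. The empty string is $\varepsilon$.

We use the projection of [1]. For $F\subseteq E$, call the events outside $F$ *hidden*, and let $p_F$ erase them from a string. Let $\sim_F$ be the least equivalence on $Q$ that identifies the two ends of every hidden transition. The automaton $P_F(A)$ has event set $F$, the classes $[q]_F$ as states, and initial state $[q_0]_F$. It has a transition $[q]_F\xrightarrow{e}[\delta(q,e)]_F$ whenever $e\in F$ and $\delta(q,e)!$, so it may be nondeterministic. Let $R_F(s)$ be the set of states that it reaches on $p_F(s)$. By induction on $s$,
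$$[q_s]_F\in R_F(s)\qquad(s\in L).\tag{1}$$

In a parallel composition, an event is executed jointly by all components whose event sets contain it, while the others stay put. Two automata are *bisimilar*, written $\cong$, if some relation contains their initial states and lets each transition from either member of a related pair be matched, with the same event, into a related pair.

ETH and SETH denote the Exponential Time Hypothesis and its strong form. SETH implies that there is no $\eta>0$ such that, for every $k$, $k$-SAT with $\nu$ variables is solvable in time $(2-\eta)^\nu\nu^{O(1)}$. See [17] for these hypotheses and for the classes FPT and W[1].

### B. Problem formulation

There are $n\ge2$ agents with event sets $E_1,\dots,E_n$, whose union is $E\neq\emptyset$. A *distribution* is a tuple $\mathbf F=(F_1,\dots,F_n)$ with $E_i\subseteq F_i\subseteq E$. Its *links* are the pairs $(e,i)$ with $e\in F_i\setminus E_i$, and its *cost* is their number. It is *decomposing* if
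$$P_{F_1}(A)\parallel\cdots\parallel P_{F_n}(A)\cong A.$$

**Problem 1.** Given $A$ and $E_1,\dots,E_n$, find a decomposing distribution of minimum cost.

To allow the deletion of received events, let $E_i$ consist of the events that agent $i$ must keep. Every received event is then optional and is counted as a link. We denote the minimum cost by $\mathrm{OPT}$ and put
$$c=\max_i|E_i|,\qquad \Delta=|E|-c.$$

The method of [1] enforces four conditions, DC1–DC4. Say that distinct events $e,f$ *conflict* if at some state $q$ one of the following occurs:

- both events are enabled, but $\delta(q,ef)$ or $\delta(q,fe)$ is undefined;
- for some string $t$, exactly one of $\delta(q,eft)$ and $\delta(q,fet)$ is defined.

DC1 and DC2 together require each conflicting pair to lie in some $F_i$. We call such a distribution *covering*. DC3 requires certain strings of the composed projections to belong to $L$, so it holds for every decomposing distribution. A set $F$ satisfies DC4 if, in $P_F(A)$, any two successors of a state under the same event generate the same language. This is equivalent to $P_F(A)$ being bisimilar to a deterministic automaton. A distribution satisfies DC4 if all its sets do. Let $\mathrm{OPT}_4$ be the least cost of a decomposing distribution that satisfies DC4.

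## III. TASK AUTOMATON DECOMPOSABILIZATION

### A. Motivating examples

The greedy stage of [1] repeatedly adds a link that covers as many of the remaining conflicts as possible. The familiar failure of this rule for vertex cover carries over to tasks.

**Example 1.** Let $E_1=\{e_0,e_1,e_2,e_3\}$ and $E_2=\{f_1,f_2,f_3\}$, and let $A$ be the path that spells
$$e_1f_1e_0f_2e_2f_2e_0f_3e_3.$$
The conflicts are $\{e_0,f_j\}$ and $\{e_j,f_j\}$ for $j=1,2,3$. The greedy rule first shares $e_0$, the only event in three conflicts. Three disjoint pairs remain, so it uses four links in all. By Lemma 4 below, the result is decomposing and satisfies DC4, and hence DC3 holds too. The hypothesis of the optimality claim in [1, Theorem 1] is therefore met. By the same lemma, however, sharing $f_1,f_2,f_3$ decomposes the task with three links.

The next example shows why we do not use the characterization of decomposability by DC1–DC4 in [1, Lemma 1].

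**Example 2.** Let $E_1=\{a,b,d,h\}$ and $E_2=\{a,b,d\}$, with transitions
$$q_0\xrightarrow{a}q_1,\qquad q_0\xrightarrow{h}q_2\xrightarrow{a}q_3,\qquad q_0\xrightarrow{b}q_4\xrightarrow{h}q_3,\qquad q_4\xrightarrow{d}q_1.$$
In the second projection, $a$ leads from $\{q_0,q_2\}$ to both $\{q_1\}$ and $\{q_3,q_4\}$. Only the latter enables $d$, so DC4 fails. But the first projection is $A$ itself, which allows nothing after $a$, so the task is decomposable. Thus $\mathrm{OPT}=0<\mathrm{OPT}_4$. We give guarantees for both optima.

### B. Separating the agents

**Definition 1.** A set $F\subseteq E$ is *safe* if, whenever $se\in L$ and $e\in F$, every state of $R_F(s)$ enables $e$. It *blocks $e$ after* $s\in L$ if $e\in F$ and no state of $R_F(s)$ enables $e$.

**Lemma 1.** A distribution is decomposing if and only if both of the following hold:

- (C1) every $F_i$ is safe;
- (C2) whenever $s\in L$ and $se\notin L$, some $F_i$ blocks $e$ after $s$.

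The set $E$ is safe and satisfies DC4, and (C2) holds whenever some $F_i$ equals $E$.

**Lemma 2.** Safety and DC4 of a set $F$ can each be tested in time $O(|Q|^2|E|)$. If $F$ satisfies DC4, then $F$ is safe, and it blocks $e\in F$ after $s$ exactly when $[q_s]_F$ does not enable $e$. Consequently, one can decide in time $O(n|Q|^2|E|)$ whether a distribution both is decomposing and satisfies DC4.

*Proofs.* See the Appendix.

### C. Enforcing DC1 and DC2

A conflict can be covered by sending one event to an agent that owns the other, or by sending both to a third agent. Our rounding procedure gathers the second kind of covering at a single agent. Let $\tau$ be the least cost of a covering distribution, let $H_c=1+\frac12+\dots+\frac1c$, and put
$$\rho=\begin{cases}1&\text{if } n=2,\\ 4&\text{if } n>2\text{ and the }E_i\text{ are pairwise disjoint},\\ (1+\sqrt{H_c})^2&\text{otherwise.}\end{cases}$$
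Thus $\rho\le(1+o(1))\ln|E|$ as $|E|\to\infty$.

**Lemma 3.** Every decomposing distribution is covering, so $\tau\le\mathrm{OPT}$. A covering distribution of cost at most $\min\{\Delta,\rho\tau\}$ can be computed in polynomial time.

**Lemma 4.** Let $A$ be a path spelling one string. Its conflicts are the pairs of distinct consecutive letters. Every covering distribution is decomposing and satisfies DC4.

*Proofs.* See the Appendix.

### D. A solution with guaranteed cost

**Algorithm 1.**

1. Compute the covering distribution of Lemma 3.
2. If it is decomposing and satisfies DC4, return it.
3. For each $i$, examine the supersets of $E_i$ in order of size, and let $S_i$ be the first safe one.
4. If $(S_1,\dots,S_n)$ is decomposing and satisfies DC4, return it.
5. Replace one largest $S_i$ by $E$ and return the result.

For the sets defined in Step 3, put
$$\Lambda=\sum_i|S_i\setminus E_i|,\qquad \kappa=\max_i|S_i\setminus E_i|.$$

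**Theorem 1.** For every deterministic task and all local event sets,
$$\Lambda\le\mathrm{OPT}\le\Lambda+\Delta,\tag{2}$$
and Algorithm 1 returns a decomposing distribution of cost at most $\mathrm{OPT}+\Delta$. Its running time is a polynomial plus
$$O\big(n\,\min\{2^{|E|},(|E|+1)^\kappa\}\,|Q|^2|E|\big).$$
Moreover:

(a) If the distribution of Step 1 is decomposing and satisfies DC4, the algorithm stops in polynomial time with cost at most $\rho\cdot\mathrm{OPT}$. For two agents this cost is minimum.

(b) If the algorithm stops at Step 4, the cost is minimum.

(c) If Step 3 tests DC4 instead of safety, the output satisfies DC4. All the statements above then hold with $\mathrm{OPT}_4$ in place of $\mathrm{OPT}$, and with $\Lambda,\kappa$ defined by the modified step.

*Proof.* The sets $S_i$ exist because $E$ is safe. In any decomposing distribution each $F_i$ is safe by Lemma 1, so $|F_i|\ge|S_i|$. Hence $\Lambda\le\mathrm{OPT}$, which also gives (b).

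The distribution in Step 5 consists of safe sets, one of which is $E$. It is decomposing by Lemma 1, and its cost is
$$\Lambda+|E|-\max_i|S_i|\le\Lambda+\Delta\le\mathrm{OPT}+\Delta.$$
This proves (2). An output at Step 2 costs at most $\min\{\Delta,\rho\cdot\mathrm{OPT}\}$ by Lemma 3. This proves (a) and completes the cost bound.

Step 3 examines at most $\min\{2^{|E|},(|E|+1)^\kappa\}$ sets per agent, so Lemmas 2 and 3 give the running time. The same argument proves (c), because DC4 implies safety, $E$ satisfies DC4, and $\tau\le\mathrm{OPT}_4$. ∎

The additive bound gives a constant ratio for connected teams of small agents.

**Corollary 1.** Suppose that the $E_i$ are pairwise disjoint, and that the graph on the agents joining the owners of conflicting events is connected. Then Algorithm 1 uses at most $(1+c)\,\mathrm{OPT}$ links.

*Proof.* In a covering distribution, join the receiver of each link to the owner of its event. The owners of two conflicting events are then connected through an agent that knows both. So this graph is connected, and there are at least $n-1$ links. Therefore $\Delta\le c(n-1)\le c\cdot\mathrm{OPT}$. ∎

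**Remark 1.** If some decomposing distribution gives each agent at most $k$ links, then $\kappa\le k$. For fixed $k$ the algorithm is then polynomial, however many agents there are.

**Remark 2.** Step 5 lets one agent observe the whole task. This resembles the coordinator of [7], [8], but the events are not also sent to the other agents. Problem 1 counts only links, and we make no claim about balancing the load.

### E. Limits of decomposabilization

The lower bounds rest on encoding Boolean constraints in a task. Let $E$ be the disjoint union of $\{a,b\}$, $V$ and $Z$. Call a team *standard* if every $E_i$ contains $a,b$ and $E_1=\{a,b\}\cup V$. We read a set $F\subseteq E$ as the assignment that makes $v\in V$ true exactly when $v\in F$.

**Lemma 5.** Let $\Phi$ be a set of clauses over $V$, each with a positive literal, and let $\mathcal B$ be a family of nonempty subsets of $V$. One can construct in polynomial time a task with the following properties.

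1. If $F\supseteq\{a,b\}$ satisfies $\Phi$, then $P_F(A)$ is deterministic. If it violates $\Phi$, then $F$ is not safe.
2. For a standard team, $\mathbf F$ is decomposing if and only if every $F_i$ satisfies $\Phi$ and, for all $B\in\mathcal B$ and $z\in Z$, some $F_i$ contains $B\cup\{z\}$.

Let GAP be the problem of deciding which end of (2) is attained. The input includes $\Lambda$, and it is promised that $\Delta>0$ and $\mathrm{OPT}\in\{\Lambda,\Lambda+\Delta\}$. Any algorithm for Problem 1 with additive error $\Delta-1$ solves GAP.

**Theorem 2.** Fix $\eta\in(0,1)$.

(a) GAP is PSPACE-hard, and W[1]-hard with parameter $|E|$, even when $\Lambda=0$, $|E|=O(\log n)$ and $\Delta\ge(1-\eta)|E|$. Deciding whether $\mathrm{OPT}\le k$ is PSPACE-complete.

(b) On instances where all decomposing distributions have deterministic projections, GAP is NP-hard, even when $|E|=O(\log n)$ and $\Delta\ge(1-\eta)|E|$.

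(c) Under ETH there is $\alpha>0$ such that, for every fixed $n\ge3$, GAP cannot be solved in time $2^{\alpha n|E|/\log n}|Q|^{O(1)}$. This holds even when all decomposing distributions have deterministic projections.

By (a), lowering the error in Theorem 1 by a single link rules out every running time $f(|E|)\cdot\mathrm{poly}$ with computable $f$, unless FPT = W[1]. Parts (b) and (c) apply to $\mathrm{OPT}_4$ as well. Part (c) says that for a fixed team this one link forces the exponent of exhaustive search, up to a factor $O(\log n)$.

**Theorem 3.** Fix $\eta\in(0,1)$. The following hold for both $\mathrm{OPT}$ and $\mathrm{OPT}_4$.

(a) Under SETH, no algorithm running in time $(2-\eta)^{|E|}(n|Q|)^{O(1)}$ has additive error bounded by a polynomial in $|E|$.

(b) For two agents, approximating the optimum within a factor $|E|^{1-\eta}$ is NP-hard.

(c) For tasks spelling a single string, with $n$ part of the input, approximating the optimum within a factor $(1-\eta)\ln|E|$ is NP-hard.

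*Proofs.* See the Appendix.

By Lemma 4, the hypothesis of Theorem 1(a) holds for every task in part (c). So the leading term of $\rho$ is optimal for polynomial time unless P = NP. Part (b) shows that such a ratio needs some hypothesis.

## IV. CONCLUSIONS

Every deterministic task can be made decomposable with at most $\Delta$ links beyond the minimum, in time exponential only in the number of events. This replaces the feasibility statement of [1] by a quantitative one, whose error and exponential base are optimal under the stated complexity hypotheses. The conditional optimality claim of [1] fails for its greedy rule. With the new first stage, the corresponding claim holds for two agents, and holds up to an asymptotically optimal logarithmic factor for larger teams. Two questions remain open here: whether the factor 4 for disjoint event sets can be lowered, and whether the $\log n$ in Theorem 2(c) can be removed.

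## V. APPENDIX

### A. Proof of Lemma 1

Let $G$ be the composition of the projections. The components choose their successors independently, so the set of states that $G$ reaches on $s$ is $\prod_iR_{F_i}(s)$. For $s\in L$, every factor is nonempty by (1).

We claim that $G\cong A$ if and only if, for every $s\in L$, each of these states enables exactly the events enabled at $q_s$. Indeed, since $A$ is deterministic, any bisimulation must relate each such state to $q_s$. Conversely, if the enabled events always agree, these pairs form a bisimulation.

All tuples in $\prod_iR_{F_i}(s)$ enable $e$ exactly when, for each $i$ with $e\in F_i$, all states of $R_{F_i}(s)$ enable $e$. Requiring this whenever $se\in L$ is (C1). No tuple enables $e$ exactly when some $F_i$ blocks $e$ after $s$. Requiring this whenever $se\notin L$ is (C2).

The last assertion follows from $P_E(A)=A$ and $R_E(s)=\{q_s\}$. ∎

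### B. Proof of Lemma 2

Each event labels at most $|Q|$ transitions in $A$, and hence at most $|Q|$ in $P_F(A)$. Thus each of $A\parallel P_F(A)$ and $P_F(A)\parallel P_F(A)$ has at most $|Q|^2$ states and $|Q|^2|E|$ transitions. The reachable states of the first are the pairs $(q_s,x)$ with $s\in L$ and $x\in R_F(s)$. Inspecting them decides safety.

We claim that DC4 is equivalent to the following property:

(∗) Any two states of $P_F(A)$ reached on the same string enable the same events.

Assume DC4. If a state generates the language $K$, then each of its $e$-successors generates $\{t:et\in K\}$. By induction, states reached on the same string generate the same language, which gives (∗). Conversely, assume (∗). All states are reachable, so two $e$-successors of one state are reached on a common string. By (∗), any run from one of them can be followed letter by letter from the other. This gives DC4.

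Property (∗) is decided by inspecting the reachable states of $P_F(A)\parallel P_F(A)$. When it holds, (1) shows that every state of $R_F(s)$ enables the same events as $[q_s]_F$. This gives safety and the description of blocking.

If all $F_i$ satisfy DC4, condition (C2) therefore reads as follows: whenever $\delta(q,e)$ is undefined, there is an $i$ with $e\in F_i$ such that $[q]_{F_i}$ does not enable $e$. Checking this takes time $O(n|Q||E|)$. ∎

### C. Proof of Lemma 3

If $\mathbf F$ is decomposing, a string belongs to $L$ exactly when each of its projections is generated by the corresponding local automaton. Suppose that no $F_i$ contains both $e$ and $f$. Then $seft$ and $sfet$ have the same projections, and each projection of $sef$ equals the corresponding projection of $se$ or of $sf$. So $e$ and $f$ do not conflict. This proves the first assertion.

The conflicts can be found in polynomial time by equivalence tests for deterministic automata. Discard those that already lie in some $E_i$.

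If $n=2$, the remaining conflicts form a bipartite graph between $E_1\setminus E_2$ and $E_2\setminus E_1$. Each vertex has exactly one possible link, and covering distributions correspond to vertex covers. König's theorem gives a minimum vertex cover from a maximum matching in polynomial time.

For general $n$, associate with each remaining conflict the set of links
$$D_{ef}=\{(e,i):f\in E_i\}\cup\{(f,i):e\in E_i\}.$$
Introduce variables $x_{e,i}\ge0$ for $e\notin E_i$. Write $h_e=\sum_i x_{e,i}$, and let $x(D)$ be the sum of the variables over $D$. Minimize $\sum_e h_e$ subject to
$$x(D_{ef})+h_e\ge1,\qquad x(D_{ef})+h_f\ge1$$
for all remaining conflicts. A covering distribution either uses a link of $D_{ef}$ or sends both $e$ and $f$ to some agent. Hence the optimum $\tau^*$ of this linear program is at most $\tau$.

Take an optimal $x$ and a threshold $\theta\in(0,1)$. Give agent 1 every event with $h_e\ge\theta$. This uses at most $\tau^*/\theta$ links. Every conflict still uncovered has an event below the threshold, so it satisfies $x(D_{ef})>1-\theta$. Thus $x/(1-\theta)$ is a fractional hitting set for these sets $D_{ef}$, and any integral hitting set completes the covering.

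A link $(e,i)$ lies in at most $|E_i|\le c$ of these sets. By Lovász's theorem [12], when each element lies in at most $c$ sets, the greedy hitting set has size at most $H_c$ times the fractional optimum. With $\theta=1/(1+\sqrt{H_c})$, the total cost is at most
$$\frac{\tau^*}{\theta}+\frac{H_c\,\tau^*}{1-\theta}=(1+\sqrt{H_c})^2\,\tau^*.$$

If the $E_i$ are disjoint, each $D_{ef}$ consists of two links. In exactly one of them the receiver has a larger index than the owner. The hitting set problem is therefore bipartite vertex cover, and König's theorem gives a solution no larger than the fractional optimum. With $\theta=1/2$, the total cost is at most $4\tau^*$.

Finally, giving all events to an agent with $|E_i|=c$ is a covering distribution of cost $\Delta$. Return the cheaper of the two distributions. ∎

### D. Proof of Lemma 4

Let the string be $w_1\cdots w_m$, with states $0,\dots,m$. The description of the conflicts is immediate from the definition. Every projection is a path, so it is deterministic and satisfies DC4. The class $[k]_F$ enables only the first letter of $w_{k+1}\cdots w_m$ that lies in $F$, if there is one.

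Let $\mathbf F$ be covering, and suppose that $e$ is not enabled at $k$. If $e$ does not occur in $w_{k+1}\cdots w_m$, then every $F_i$ containing $e$ blocks it. Otherwise let $w_t$ be its first occurrence there. Then $t\ge k+2$ and $w_{t-1}\ne e$, so some $F_i$ contains both $w_{t-1}$ and $e$. The first letter of $F_i$ after position $k$ comes before position $t$, and so is not $e$. Thus $F_i$ blocks $e$. Lemmas 1 and 2 finish the proof. ∎

### E. Proof of Lemma 5

We build the task from disjoint gadgets with designated entry states. They are attached to a chain $q_0=\chi_1\xrightarrow{a}\chi_2\xrightarrow{a}\cdots$, with a $b$-transition from $\chi_t$ to the $t$-th entry state. Events of $Z$ label only self-loops. Two facts hold for any task built in this way:

- If $a,b\in F$, the chain states are singleton classes, and no class meets two gadgets.
- For a standard team, $P_{F_1}(A)$ is $A$ with some self-loops removed. So $F_1$ is safe and secures (C2) for every event outside $Z$.

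*Clause gadget.* Discard tautologies and repeated literals. Write a clause as $y_1\wedge\dots\wedge y_l\Rightarrow x_1\vee\dots\vee x_k$, with $k\ge1$ and $l\ge0$. Its gadget has entry $p_0$ and transitions
$$p_0\xrightarrow{x_1}p_1\xrightarrow{x_2}\cdots\xrightarrow{x_k}p_k,\qquad p_0\xrightarrow{a}r,\qquad p_k\xrightarrow{a}r',\qquad r'\xrightarrow{b}r',$$
together with $r\xrightarrow{y_j}r'$ for $1\le j\le l$. A path is used to express a disjunction in [8] as well.

Only $a$ labels two transitions of the gadget. If $F$ satisfies the clause, then either some $x_j\in F$, so that $p_0\not\sim_Fp_k$, or some $y_j\notin F$, so that $r\sim_Fr'$. In both cases the projected gadget is deterministic.

If $F$ violates the clause, then $p_0\sim_Fp_k$ and $[r]_F=\{r\}$. Let $s$ be the string that reaches $p_k$ and then takes $a$. We have $sb\in L$, but $[r]_F\in R_F(s)$ does not enable $b$. So $F$ is not safe, whatever other gadgets are present.

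*Set gadget.* For $B\in\mathcal B$, take an entry state $p_B$ and a state $p'_B$. Add $p_B\xrightarrow{v}p'_B$ for each $v\in B$, and a $z$-loop at $p'_B$ for each $z\in Z$. No event labels two transitions of this gadget, so its projections are deterministic. This proves property 1.

Now suppose that all $F_i$ satisfy $\Phi$, and let $z\in Z$. We apply Lemma 2. After a string ending outside the set gadgets, any agent that knows $z$ blocks it. At $p'_B$ the event is legal. At $p_B$, the set $F_i$ blocks $z$ exactly when $z\in F_i$ and $p_B\not\sim_{F_i}p'_B$, that is, when $B\cup\{z\}\subseteq F_i$. Lemma 1 gives property 2. ∎

### F. Proof of Theorem 2

**Common construction.** A *register* of length $\ell$ consists of $\ell$ pairs of events $u_{k,0},u_{k,1}$. The *code* of $w\in\{0,1\}^\ell$ in it is $\{u_{k,w_k}:1\le k\le\ell\}$. Let $U$ be a union of disjoint registers, to be specified. Put $M=|U|+2$ and fix an integer $\gamma\ge1$.

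Take disjoint sets $Y,Z_1,\dots,Z_\gamma$ of $M$ new events each, and let $V=U\cup Y$ and $Z=\bigcup_gZ_g$. Agent 1 has $\{a,b\}\cup V$. The other agents form $\gamma$ groups. Agent $j$ of group $g$ has
$$E_{g,j}=\{a,b\}\cup K_j\cup Z_g,$$
where $K_j$ is the code of $j$ in a designated *identity register*. This team is standard, with
$$|E|=(\gamma+2)M,\qquad c=2M,\qquad\Delta=\gamma M.$$
Choosing $\gamma\ge2/\eta$ gives $\Delta\ge(1-\eta)|E|$.

Let $\Phi_0$ contain the clause $u_{k,0}\wedge u_{k,1}\Rightarrow y$ for every pair of every register and every $y\in Y$. A set that satisfies $\Phi_0$ and does not contain all of $Y$ has at most one event of each pair.

We will use the following count.

(†) Suppose that for each $g$, either an agent of group $g$ knows all of $Y$, or every $z\in Z_g$ is known to an agent outside group $g$. Then at least $\Delta$ links carry events of $Y\cup Z$.

Indeed, each group accounts for $M$ links. A link carrying an event of $Y$ is assigned to a group by its receiver, and one carrying an event of $Z$ by its event. So no link is counted twice.

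**Part (a).** Deciding whether given deterministic finite acceptors over $\{a,b\}$ accept a common word is PSPACE-complete [13]. It is also W[1]-hard in the number of acceptors. To express that a graph has a $k$-clique, let the word list $k$ vertices in binary, and use one acceptor of polynomial size for each pair of positions to test adjacency.

By repeating acceptors, index them as $D_j$ with $j\in\{0,1\}^\ell$ and $\ell\geq1$. We may assume that each is complete, has only reachable states, and has a nonaccepting initial state $d_j$. The last property is obtained by prefixing the letter $a$ to every language. Let $U$ be a single identity register of length $\ell$.

Use the clause gadgets of $\Phi_0$ and one further gadget, made of the following parts:

- A binary tree with states $t_w$ for $w\in\{0,1\}^{\le\ell}$, and transitions $t_w\xrightarrow{u_{k,1-x}}t_{wx}$ for $|w|=k-1<\ell$ and $x\in\{0,1\}$.
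- A state $\sigma$ with $a$- and $b$-loops, and the transition $t_\varepsilon\xrightarrow{a}\sigma$.
- A copy of each $D_j$, with a $z$-loop for every $z\in Z$ at each accepting state.
- For each $j$, a state $r_j$ with no outgoing transitions, with $t_j\xrightarrow{a}r_j$ and $d_j\xrightarrow{y}r_j$ for every $y\in Y$.

The entry states are $t_\varepsilon$ and all the $d_j$. Let $s_0$ be the unique string leading to $t_\varepsilon$.

Consider a set $F\supseteq\{a,b\}$ with $F\cap U=K_j$ and $Y\not\subseteq F$. It satisfies $\Phi_0$, so the projected clause gadgets are deterministic. Exactly one tree transition out of each inner node is hidden. The classes in the tree are therefore downward paths ending in leaves, and the class of $t_\varepsilon$ ends in $t_j$. The visible tree transitions leaving one class lie on different levels, so they have different labels. The other classes of this gadget are the pairs $\{d_k,r_k\}$ and singletons. In particular, each accepting state is a singleton class.

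It follows that the only nondeterministic choice in $P_F(A)$ is on $a$ from $[t_\varepsilon]_F$, with successors $[\sigma]_F$ and $[d_j]_F$. For $s\in L$ there are three cases.

1. If $q_s\notin\{r_j,\sigma\}$, then $R_F(s)=\{[q_s]_F\}$. This class enables an event of $F\cap Z$ exactly when $q_s$ does.
2. If $q_s=r_j$, no continuation is legal, and $R_F(s)\subseteq\{[\sigma]_F,[d_j]_F\}$. Neither class enables an event of $Z$.
3. If $q_s=\sigma$, then $s=s_0aw$ with $w\in\{a,b\}^*$. The set $R_F(s)$ consists of $[\sigma]_F$ and the class of the state that $D_j$ reaches on $w$. Both enable $a$ and $b$, which are the only legal events.

Hence $F$ is safe. It blocks each illegal occurrence of each $z\in F\cap Z$, except precisely after the strings $s_0aw$ with $w$ accepted by $D_j$.

This applies to every $E_{g,j}$, so $\Lambda=0$. If the acceptors have no common word, then group $g$ secures (C2) for $Z_g$, and $\mathrm{OPT}=0$.

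Suppose instead that they all accept $w$, and let $\mathbf F$ be decomposing. Consider a group $g$ in which no agent knows all of $Y$. Its sets are safe, so they satisfy $\Phi_0$, which forces $F_{g,j}\cap U=K_j$. No member of the group then blocks any $z\in Z_g$ after $s_0aw$. By (C2), each such $z$ is known outside the group. Now (†) and (2) give $\mathrm{OPT}=\Delta$.

Here $n=\gamma2^\ell+1$ and $|E|=(\gamma+2)(2\ell+2)$. So $|E|=O(\log n)$, and $|E|$ depends only on $\gamma$ and the number of acceptors. This proves both hardness claims.

For membership in PSPACE, enumerate the distributions of cost at most $k$. A failure of (C1) or (C2) can be found by guessing $s$ letter by letter while storing only $q_s$ and the sets $R_{F_i}(s)$. By Savitch's theorem this test can be made deterministic in polynomial space.

**Parts (b) and (c).** Let $\varphi$ be a CNF formula with $\nu$ variables, in which each clause has one to three literals and each variable occurs in at most three clauses. Satisfiability of such formulas is NP-hard [18]. Under ETH it needs time $2^{\Omega(\nu)}$, by the sparsification lemma [14] followed by the usual splitting of variables.

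Split the variables into $m\ge2$ blocks, each of size at most $\beta=\lceil\nu/m\rceil$. A block meets at most $3\beta$ clauses, and a clause meets at most three blocks. So we can greedily colour the clauses with $9\beta$ colours in such a way that clauses meeting a common block have different colours. Each colour has at most $m$ clauses. Name them by distinct nonzero words of length $\ell=\lceil\log_2(m+1)\rceil$.

Let $U$ consist of an identity register of length $\ell$, a *value register* of length $\beta$, and a register of length $\ell$ for each colour. Each group has one agent for each block $j$. For that agent, the event $u_{k,x}$ of the value register means that the $k$-th variable of block $j$ has value $x$.

Let $B_{h,w}$ be the code of $w$ in the register of colour $h$. If some clause has colour $h$ and name $w$, put $B_{h,w}$ into $\mathcal B$, and let $T_{j,h,w}$ be the set of value events representing its literals in block $j$. If there is no such clause, let $T_{j,h,w}=\emptyset$.

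Let $\Phi$ consist of $\Phi_0$, the clauses $u_{k,0}\vee u_{k,1}$ for all pairs of all registers, and the clauses
$$\bigwedge(K_j\cup B_{h,w})\ \Rightarrow\ y\vee\bigvee T_{j,h,w}\tag{3}$$
for all $j$, $h$, nonzero $w\in\{0,1\}^\ell$ and $y\in Y$. There are polynomially many clauses. Apply Lemma 5. By property 1, all decomposing distributions have deterministic projections.

A safe superset of $E_{g,j}$ meets every pair, so it needs at least $\beta+9\beta\ell$ links carrying events of $U$. This number is attained by storing arbitrary values and putting zero in every colour register. Agent 1 is already safe. Hence $\Lambda=\gamma m(\beta+9\beta\ell)$, and every decomposing distribution has at least $\Lambda$ links carrying events of $U$.

Suppose that $\varphi$ has a satisfying assignment. Let agent $(g,j)$ store the values of block $j$, padded arbitrarily. In the register of colour $h$, let it store the name of the clause of that colour which is satisfied by a variable of block $j$, or zero if there is none. The colouring guarantees that there is at most one such clause. These sets satisfy $\Phi$, and for every $B\in\mathcal B$ some agent of group $g$ knows $B\cup Z_g$. Thus $\mathrm{OPT}=\Lambda$.

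Suppose that $\varphi$ is unsatisfiable, and let $\mathbf F$ be decomposing. Consider a group $g$ in which no agent knows all of $Y$. Each member has exactly one event of each pair, so the group's value registers define an assignment to the variables of $\varphi$. This assignment falsifies some clause, say of colour $h$ and name $w$. By (3), applied with an event $y$ that the agent lacks, no member of the group knows all of $B_{h,w}$. By Lemma 5, every $z\in Z_g$ is therefore known outside the group. Now (†) and (2) give $\mathrm{OPT}=\Lambda+\Delta$.

Taking $m=\nu$ gives $\beta=1$ and $|E|=O(\log n)$, which proves (b). For (c), fix $n\ge3$ and take $\gamma=1$ and $m=n-1$. For $\nu\ge m$ we have $|E|=O(\nu\log n/n)$, with an absolute constant. An algorithm as in (c) would then decide satisfiability in time $2^{O(\alpha\nu)}\nu^{O(1)}$, which contradicts ETH for small enough $\alpha$. ∎

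### G. Proof of Theorem 3

In (a) and (b) we use Lemma 5 with $Z=\mathcal B=\emptyset$. Agent 1 knows $E$, and every other agent starts with $\{a,b\}$. Both optima equal $n-1$ times the least size of a subset of $V$ satisfying $\Phi$. Keeping the all-true assignment as an expensive fallback is a known device for minimum-ones problems; see [16].

**Part (a).** Let $\varphi$ be a $k$-CNF formula with $\nu$ variables, and let $V$ consist of these variables and a new one, $t$. Let $\Phi$ contain $C\vee t$ for each clause $C$ of $\varphi$, and $t\Rightarrow v$ for each variable $v$ of $\varphi$. Its solutions are $V$ itself and the satisfying assignments of $\varphi$ with $t$ false.

The optimum is at most $(n-1)\nu$ if $\varphi$ is satisfiable, and equals $(n-1)(\nu+1)$ otherwise. Here $|E|=\nu+3$. Choose $n$, polynomial in $\nu$, so that $n-1$ exceeds the assumed additive error. The algorithm then decides $k$-SAT in time $(2-\eta)^\nu\nu^{O(1)}$ for every $k$, contrary to SETH.

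**Part (b).** Given a graph whose vertices are partitioned into nonempty independent sets $V_1,\dots,V_k$, it is NP-hard to decide whether some clique meets every $V_i$ [17]. Let $V$ consist of the vertices and of dummy variables, with $N=|V|$ large enough that $k(N+2)^{1-\eta}<N$. Polynomially many dummies suffice.

Let $\Phi$ contain $\bigvee V_i$ for each $i$. Add $u\wedge v\Rightarrow x$ for every two distinct nonadjacent vertices $u,v$ and every other $x\in V$. In any solution other than $V$, the vertices form a clique meeting every $V_i$. Conversely, every such clique is a solution. With two agents, the optimum is therefore $k$ if the clique exists and $N$ otherwise. Since $|E|=N+2$, an approximation within $|E|^{1-\eta}$ distinguishes the two cases.

**Part (c).** Dinur and Steurer proved that, for every $\eta>0$, approximating set cover on $m$ elements within $(1-\eta)\ln m$ is NP-hard [15]. Given sets $E_2,\dots,E_n$ with union $\{f_1,\dots,f_m\}$, let $E_1=\{e\}$ for a new event $e$, and let the task spell $ef_1ef_2\cdots ef_m$. By Lemma 4, the conflicts are the pairs $\{e,f_j\}$, and both optima equal $\tau$.

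Sending $e$ to the members of a set cover gives a covering distribution. Conversely, given a covering distribution, select $E_i$ for each link $(e,i)$, and select any one set containing $f_j$ for each link $(f_j,i)$. This yields a set cover of size at most the cost. So $\tau$ is the size of a minimum set cover. Since $|E|=m+1$, the claim follows. ∎
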